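# A CAPPED INERTIAL PROJECTION AND CONTRACTION ALGORITHM WITH VANISHING STEP SIZES: THE CRITICAL DECAY EXPONENT 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a fixed point of a nonexpansive mapping that also solves a monotone variational inequality in a Hilbert space, assuming that such a point exists. Zhang, Zhao and Lv proved weak convergence of an inertial projection and contraction algorithm for this problem, by an argument that needs step sizes $b_k$ bounded away from zero. We cap the contraction coefficient at $1+\kappa b_k^2$ and prove weak convergence whenever $\{b_k^{-4}\}$ has bounded increments. The operator is assumed continuous and monotone, with a Lipschitz estimate along the iterates, and the inertial and relaxation parameters lie in an explicit range. Conversely, for every nonincreasing sequence with $\inf_k k^{1/4}b_k=0$, the algorithm fails, with or without the cap, for a skew linear operator of rank two and a firmly nonexpansive mapping. Thus, for Lipschitz monotone operators, the steps $b_k=k^{-a}$, $a>0$, guarantee weak convergence to a solution if and only if $a\le 1/4$. In finite dimensions the threshold is $1/2$.

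**Keywords.** Inertial algorithm; Projection and contraction algorithm; Variational inequality; Fixed point problem; Vanishing step sizes.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C33.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space and let $C\subseteq H$ be nonempty, closed and convex. Let $F:H\to H$ be continuous and monotone, and let $S:H\to H$ be nonexpansive, so that
$$\langle Fx-Fy,x-y\rangle\ge0,\qquad \|Sx-Sy\|\le\|x-y\|,\qquad \forall x,y\in H.$$
We study the problem of finding $x^*\in C\cap Fix(S)$ such that
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$
This problem is called a quasi-variational inequality in [20]. Its solution set is denoted by $\Omega$.

For $L$-Lipschitz $F$, Nadezhkina and Takahashi [15] composed the extragradient step of Korpelevich [13] with $S$:
$$\begin{cases}y_k=P_C(x_k-b_kFx_k),\\ x_{k+1}=(1-\theta_k)x_k+\theta_kSP_C(x_k-b_kFy_k).\end{cases}$$
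They obtained weak convergence for $b_k$ in a compact subinterval of $(0,1/L)$. The second projection onto $C$ is avoided by the subgradient extragradient method [6] and by projection and contraction methods [10, 16, 17]. Dong, Cho, Zhong and Rassias [8] added to the latter the inertial term of Alvarez and Attouch [1]. For (1.1), Zhang, Zhao and Lv [20] then proposed
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kFw_k),\\ d_k=w_k-y_k-b_k(Fw_k-Fy_k),\\ x_{k+1}=(1-\theta_k)w_k+\theta_kS(w_k-\gamma\beta_kd_k),\end{cases}\tag{1.2}$$
where $\beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2$ and $b_k\|Fw_k-Fy_k\|\le\mu\|w_k-y_k\|$ with $\mu<1$. Their Theorem 3.1 gives weak convergence for nondecreasing $\alpha_k\le\alpha<1/3$ and $0<\underline\theta\le\theta_k\le1/2$. No lower bound on $b_k$ appears in its statement, but its proof passes to the limit in $(w_k-y_k)/b_k$. We therefore read it with the hypothesis $\inf_kb_k>0$. Example 4.1 below shows that some restriction is needed.

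Self-adaptive rules for Lipschitz operators, such as that of [18], also keep the steps away from zero. Line searches may produce vanishing steps, but their analysis uses the rejected trial step [19] and does not cover prescribed sequences. Prescribed vanishing steps, which require no information about $L$, are known to work under strong pseudomonotonicity [12]. For a single maximal monotone operator, the benchmark is the condition $\sum b_k^2=\infty$ of Brézis and Lions [5] for the proximal point algorithm; see [7] for a recent extension. We know of no corresponding result for schemes such as (1.2) with a merely monotone $F$ and a general $S$.

In this paper we show that, in the presence of $S$, the relevant power of $b_k$ is the fourth. We replace $\beta_k$ by $\min\{\beta_k,1+\kappa b_k^2\}$. Under $\Omega\ne\emptyset$ and conditions (C1) and (C2) below, Theorem 3.1 gives weak convergence as soon as
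$$\sup_k|b_{k+1}^{-4}-b_k^{-4}|<\infty.$$
The theorem of [20] falls under the case where $\{b_k^{-4}\}$ is itself bounded, since the cap is then inactive for large $\kappa$. Theorem 4.1 shows that the exponent $4$ cannot be lowered, so the Brézis–Lions condition is not sufficient here. It also gives a necessary and sufficient condition when $F$ is Lipschitz and the steps decrease regularly.

The cap is inactive in our counterexamples, so they apply to (1.2) as well. We do not know whether it can be removed from Theorem 3.1 for general $F$.

## 2. PRELIMINARIES

A set-valued operator $M$ on $H$ is monotone if $\langle m-m',z-z'\rangle\ge0$ whenever $m\in Mz$ and $m'\in Mz'$. It is maximal monotone if it has no proper monotone extension. We write $J_M=(I+M)^{-1}$, and $N_C$ denotes the normal cone operator of $C$.

**Lemma 2.1.** [4]

(i) *Every monotone operator has a maximal monotone extension. If $M$ is maximal monotone, then $J_M:H\to H$ is firmly nonexpansive. In particular, $J_M$ and $I-J_M$ are nonexpansive.*

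(ii) *$N_C$ is maximal monotone. The sum of a maximal monotone operator and a continuous monotone mapping $H\to H$ is maximal monotone.*

(iii) *If $T:H\to H$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

Put $A=F+N_C$ and $B=I-S$. Then $A$ is maximal monotone, $\Omega=Fix(J_A)\cap Fix(S)$, and
$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{2.1}$$
If $a\in Ay$, then $y=J_A(y+a)$. Hence
$$\|x-J_Ax\|\le\|x-y\|+\|a\|,\quad\forall x\in H.\tag{2.2}$$

**Lemma 2.2.** (Opial; see [4]) *Let $\Omega\ne\emptyset$. If $\lim_k\|x_k-u\|$ exists for each $u\in\Omega$ and all weak sequential cluster points of $\{x_k\}$ belong to $\Omega$, then $\{x_k\}$ has a weak limit in $\Omega$.*

**Lemma 2.3.** *If nonnegative numbers satisfy $u_m=0$ and $u_{k+1}\le(u_k^2+\rho_k)^{1/2}+\eta_k$ for $m\le k<n$, then*
$$u_n\le\Big(\sum_{k=m}^{n-1}\rho_k\Big)^{1/2}+\sum_{k=m}^{n-1}\eta_k.$$

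*Proof.* Use induction and the inequality $((a+b)^2+\rho)^{1/2}\le(a^2+\rho)^{1/2}+b$ for $a,b,\rho\ge0$. □

## 3. THE CAPPED INERTIAL PROJECTION AND CONTRACTION ALGORITHM

**Algorithm 3.1.** Given $x_0,x_1\in H$ and step sizes $b_k>0$, compute for $k\ge1$
$$\begin{cases}w_k=x_k+\alpha_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-b_kFw_k),\\ d_k=w_k-y_k-b_k(Fw_k-Fy_k),\\ v_k=w_k-\gamma\lambda_kd_k,\qquad \lambda_k=\min\{\beta_k,\,1+\kappa b_k^2\},\\ x_{k+1}=(1-\theta_k)w_k+\theta_kSv_k.\end{cases}$$
Here $\beta_k=\langle w_k-y_k,d_k\rangle/\|d_k\|^2$ if $d_k\ne0$, and $\beta_k=1$ otherwise. We do not stop when $d_k=0$, because $w_k$ need not be fixed by $S$.

We use the following conditions.

**(C1)** $\gamma\in(0,2)$, $\kappa\ge0$, $0\le\alpha_k\le\alpha<1$, $0<\underline\theta\le\theta_k\le\theta$, and $\theta(1-\alpha+2\alpha^2)<(1-\alpha)^2$.

**(C2)** There are $\mu\in(0,1)$ and $L>0$ such that, for all large $k$,
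$$\|Fw_k-Fy_k\|\le\min\{L,\mu/b_k\}\|w_k-y_k\|.$$

**(C3)** There is $\Lambda\ge1$ such that $|b_{k+1}^{-4}-b_k^{-4}|\le\Lambda$ for all $k$.

**Remark 3.1.** The last inequality in (C1) is the known one for relaxed inertial iterations [3, 14]. For $\theta=1/2$ it reads $\alpha<1/3$.

If $b=\inf_kb_k>0$, then (C3) holds, and the step condition of [20] gives (C2) with $L=\mu/b$. By (3.1) below, the choice $\kappa\ge\mu/((1-\mu)b^2)$ then turns Algorithm 3.1 into (1.2). The two algorithms also coincide, for all step sizes, when $F$ is affine with skew linear part, since then $\beta_k\le1$.

In this section we assume $\Omega\ne\emptyset$, (C1) and (C2). After discarding finitely many iterations, we may suppose that (C2) holds for all $k$. After increasing $\alpha$ slightly, we may suppose that $\alpha>0$.

**Lemma 3.1.** *We have $a_k:=d_k/b_k\in Ay_k$, $\|w_k-y_k\|\le\|d_k\|/(1-\mu)$, and*
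$$\frac{1-\mu}{(1+\mu)^2}\le\lambda_k\le\beta_k\le\frac1{1-\mu},\qquad|\lambda_k-1|\le\max\Big\{\kappa,\frac{L^2}{(1-\mu)^2}\Big\}b_k^2.\tag{3.1}$$
*Moreover, if $q\in Az$, then*
$$\|v_k-z\|^2\le\|w_k-z\|^2-\gamma(2-\gamma)\lambda_k^2\|d_k\|^2-2\gamma\lambda_kb_k\langle q,y_k-z\rangle.\tag{3.2}$$

*Proof.* The inclusion follows from $w_k-b_kFw_k-y_k\in N_Cy_k$. Put $r=w_k-y_k$. By (C2), $\|r-d_k\|\le\mu\|r\|$. Thus
$$(1-\mu)\|r\|\le\|d_k\|\le(1+\mu)\|r\|,\qquad\langle r,d_k\rangle\ge(1-\mu)\|r\|^2,$$
which gives the first part of (3.1). The second part follows from the definition of $\lambda_k$ and
$$(\beta_k-1)\|d_k\|^2=b_k\langle Fw_k-Fy_k,r\rangle-b_k^2\|Fw_k-Fy_k\|^2\ge-L^2b_k^2\|r\|^2.$$
Finally, the monotonicity of $A$ gives
$$\langle d_k,w_k-z\rangle=\beta_k\|d_k\|^2+b_k\langle a_k,y_k-z\rangle\ge\lambda_k\|d_k\|^2+b_k\langle q,y_k-z\rangle.$$
Expanding $\|v_k-z\|^2$ yields (3.2). □

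To absorb the inertia we use weights of the kind employed by Attouch and Cabot [3]. Let
$$s_k=\sum_{i\ge k}\prod_{j=k}^i\alpha_j,\qquad s=\frac\alpha{1-\alpha},$$
so that $s_k=\alpha_k(1+s_{k+1})$ and $0\le s_k\le s$. Put
$$\Delta_k=x_k-x_{k-1},\quad p_k=w_k-x_{k+1},\quad X_k=x_k+s_k\Delta_k,\quad h_k=(1+s_{k+1})\theta_k.$$
By (C1), $\underline\theta\le h_k\le1$. Since $\Delta_{k+1}=\alpha_k\Delta_k-p_k$, we have
$$X_{k+1}=X_k-(1+s_{k+1})p_k=X_k-h_k(\gamma\lambda_kd_k+Bv_k).\tag{3.3}$$

**Lemma 3.2.** *Let*
$$E_k(z)=\|X_k-z\|^2+\alpha s(1+s_k)\|\Delta_k\|^2,\qquad c=\frac1\theta-\frac{1-\alpha+2\alpha^2}{(1-\alpha)^2}>0.$$
*Then, for every $z\in H$,*
$$E_{k+1}(z)\le E_k(z)+h_k\big(\|Sv_k-z\|^2-\|w_k-z\|^2\big)-c\|p_k\|^2.\tag{3.4}$$

*Proof.* Write $s'=s_{k+1}$ and $Q=\|Sv_k-z\|^2-\|w_k-z\|^2$. We have $X_k-w_k=s'\alpha_k\Delta_k$ and
$$-2\langle p_k,w_k-z\rangle=\theta_kQ-\frac{\|p_k\|^2}{\theta_k},\qquad 2\langle p_k,\alpha_k\Delta_k\rangle=\|p_k\|^2+\alpha_k^2\|\Delta_k\|^2-\|\Delta_{k+1}\|^2.$$
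Together with (3.3), these identities give
$$\begin{aligned}E_{k+1}(z)-E_k(z)={}&h_kQ-\alpha s(1+s_k)\|\Delta_k\|^2\\&+(1+s')\Big[\Big(1-\frac1{\theta_k}\Big)\|p_k\|^2-s'\alpha_k^2\|\Delta_k\|^2+(s'+\alpha s)\|\Delta_{k+1}\|^2\Big].\end{aligned}$$
By convexity,
$$\|\Delta_{k+1}\|^2\le\frac{\alpha_k^2}\alpha\|\Delta_k\|^2+\frac{\|p_k\|^2}{1-\alpha}.\tag{3.5}$$
After (3.5) is inserted, the coefficient of $\|p_k\|^2$ is at most $-(1+s')c$. The coefficient of $\|\Delta_k\|^2$ is
$$\alpha_ks_k(s'/s+s)-\alpha s(1+s_k)\le\alpha(s_k-s)\le0.\qquad\square$$

**Lemma 3.3.** *Let $u\in\Omega$ and*
$$\delta_k=\|d_k\|+\|Bv_k\|+\|X_k-x_k\|+\|X_k-y_k\|+\|X_k-v_k\|.$$
*Then $\lim_k\|x_k-u\|$ exists, and*
$$\sum_k\delta_k^2\le K_0\big(\|x_1-u\|^2+\|x_1-x_0\|^2\big),$$
*where $K_0$ depends only on $\gamma,\alpha,\underline\theta,\theta,\mu$.*

*Proof.* Apply (3.2) with $(z,q)=(u,0)$, and use $\|Sv_k-u\|\le\|v_k-u\|$ in (3.4). This gives
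$$E_{k+1}(u)+c\|p_k\|^2+\underline\theta\gamma(2-\gamma)\lambda_k^2\|d_k\|^2\le E_k(u).$$
Summation bounds $\sum\|p_k\|^2$ and $\sum\|d_k\|^2$. Then (3.5) and $\alpha_k^2/\alpha\le\alpha<1$ bound $\sum\|\Delta_k\|^2$.

Since $Bv_k=p_k/\theta_k-\gamma\lambda_kd_k$, Lemma 3.1 shows that $\delta_k$ is at most a constant multiple of $\|p_k\|+\|d_k\|+\|\Delta_k\|$. This proves the estimate. Finally, $E_k(u)$ converges and $\Delta_k\to0$, so $\|x_k-u\|$ converges. □

**Theorem 3.1.** *Let $F$ be continuous and monotone, let $S$ be nonexpansive, and let $\Omega\neq\emptyset$. Under (C1)–(C3), the sequence $\{x_k\}$ of Algorithm 3.1 satisfies*
$$\|x_k-Sx_k\|\to0,\qquad\|x_k-J_Ax_k\|\to0,$$
*and converges weakly to a point of $\Omega$.*

Lemma 3.3 gives only $b_ka_k\to0$, which is not enough when $b_k\to0$. We shall show that the iterates barely move during $\varepsilon b_k^{-2}$ consecutive steps, and that $a_k$ is small at one of these steps. For this purpose we compare them with an implicit scheme on a window of length of order $b_k^{-4}$. Comparison with an exact evolution is a classical device; see [2].

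*Proof.* Since $B$ is $2$-Lipschitz and $\delta_k\to0$, we have $Bx_k\to0$. By Lemmas 2.1(iii), 2.2 and 3.3, it remains to prove that $X_n-J_AX_n\to0$. By (2.2), for all $j$ and $n$,
$$\|X_n-J_AX_n\|\le\|X_n-X_j\|+\delta_j+\delta_j/b_j.\tag{3.6}$$
Suppose that the left side stays above a positive number along a subsequence. Taking $j=n$ shows that $b_n\to0$ along it. From now on $n\to\infty$ along this subsequence, and $K$ denotes constants independent of $n$.

Put
$$b=b_n,\qquad N=\Big\lfloor\frac1{4\Lambda b^4}\Big\rfloor,\qquad m=n-N,\qquad\sigma=\Big(\sum_{k\ge m}\delta_k^2\Big)^{1/2}.$$
By (C3), $b^{-4}\le b_1^{-4}+\Lambda n$. Hence $m\to\infty$ and $\sigma\to0$. For $m\le k\le n$, (C3) also gives $|b_k^{-4}-b^{-4}|\le b^{-4}/4$. Using the mean value theorem for $t\mapsto t^{-1/4}$, we obtain on this window
$$b/2\le b_k\le2b,\qquad|b_k-b_{k-1}|\le Kb^5\quad(k>m).\tag{3.7}$$

By Lemma 2.1(ii), $\gamma b_kA+B$ is maximal monotone. We can therefore define $z_m=X_m$ and, for $m\le k<n$,
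$$z_{k+1}=z_k-h_k\zeta_k,\qquad\zeta_k=\gamma b_kq_k+Bz_{k+1},\qquad q_k\in Az_{k+1}.$$

*Step 1: the implicit scheme is slow.* Fix $u\in\Omega$. By (2.1), $\langle\zeta_k,z_{k+1}-u\rangle\ge\frac12\|Bz_{k+1}\|^2$. Hence
$$\|z_{k+1}-u\|^2\le\|z_k-u\|^2-h_k\|Bz_{k+1}\|^2-h_k^2\|\zeta_k\|^2.$$
Since $\{X_k\}$ is bounded and $\gamma b_kq_k=\zeta_k-Bz_{k+1}$, it follows that
$$\sum_{k=m}^{n-1}\big(\|\zeta_k\|^2+\|Bz_{k+1}\|^2+b_k^2\|q_k\|^2\big)\le K.\tag{3.8}$$

For $k>m$, the vector $\zeta'=\gamma b_kq_{k-1}+Bz_k$ belongs to $(\gamma b_kA+B)z_k$. Monotonicity gives $\langle\zeta_k-\zeta',-h_k\zeta_k\rangle\ge0$, so $\|\zeta_k\|\le\|\zeta'\|$. By (3.7),
$$\|\zeta_k\|\le\|\zeta_{k-1}\|+Kb^4\,b_{k-1}\|q_{k-1}\|.$$
By (3.8), some index $k_0\le n-N/2$ satisfies $\|\zeta_{k_0}\|\le K/\sqrt N$. Summing from $k_0$ and using the Cauchy–Schwarz inequality with (3.8), we get
$$\|\zeta_k\|\le K/\sqrt N+Kb^4\sqrt N\le Kb^2,\qquad n-N/2\le k<n.\tag{3.9}$$

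*Step 2: the iterates stay close to the implicit scheme.* Let $Y_k=X_k-h_k(\gamma b_ka_k+Bv_k)$. By (3.1) and (3.3),
$$\|X_{k+1}-Y_k\|\le Kb^2\delta_k,\qquad\|Y_k-y_k\|+\|Y_k-v_k\|\le K\delta_k.$$
We also have
$$X_k-z_k=(Y_k-z_{k+1})+h_k\big[\gamma b_k(a_k-q_k)+Bv_k-Bz_{k+1}\big].$$
The monotonicity of $A$ and $B$ gives
$$\begin{aligned}\langle a_k-q_k,Y_k-z_{k+1}\rangle&\ge\langle a_k-q_k,Y_k-y_k\rangle,\\ \langle Bv_k-Bz_{k+1},Y_k-z_{k+1}\rangle&\ge\langle Bv_k-Bz_{k+1},Y_k-v_k\rangle.\end{aligned}$$
Expanding $\|X_k-z_k\|^2$, we deduce that
$$\|Y_k-z_{k+1}\|^2\le\|X_k-z_k\|^2+K\delta_k\big(\delta_k+b_k\|q_k\|+\|Bz_{k+1}\|\big).$$
Lemma 2.3, (3.8) and $b^2\sqrt N\le1$ now yield
$$\max_{m\le k\le n}\|X_k-z_k\|\le K(\sigma^2+\sigma)^{1/2}+Kb^2\sqrt N\,\sigma\to0.\tag{3.10}$$

*Step 3: a nearby iterate has a small residual.* Fix $\varepsilon>0$ and let $\ell=\lceil\varepsilon b^{-2}\rceil$. For large $n$ we have $\ell\le N/2$. Some $j\in[n-\ell,n)$ satisfies $\delta_j^2\le\sigma^2/\ell$, and therefore
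$$\delta_j/b_j\le2\sigma/\sqrt\varepsilon\to0.$$
By (3.9) and (3.10),
$$\|X_n-X_j\|\le Kb^2\ell+o(1)=K\varepsilon+o(1),$$
where $K$ does not depend on $\varepsilon$. Thus (3.6) gives $\limsup\|X_n-J_AX_n\|\le K\varepsilon$ along the subsequence. Since $\varepsilon$ is arbitrary, this is a contradiction. □

**Remark 3.2.** If $\dim H<\infty$, the standard compactness argument allows (C3) to be replaced by $\sum b_k^2=\infty$. Indeed, Lemma 3.3 then gives $\liminf\delta_k/b_k=0$. By (3.6), some subsequence converges to a point $u\in\Omega$, and hence $\|x_k-u\|\to0$.

## 4. EXAMPLES AND SHARPNESS

In this section the parameters are prescribed in advance and satisfy (C1), and $\{b_k\}$ is nonincreasing. In particular, the numbers $h_k\in[\underline\theta,1]$ are fixed. Both examples use
$$C=H,\qquad Fx=\langle x,g\rangle e-\langle x,e\rangle g,\qquad S=J_M.\tag{4.1}$$
Here $\|e\|=1$, $g\perp e$, $\varrho:=\|g\|\in(0,1/(2b_1)]$, and $M$ is maximal monotone with $0\in M0$.

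The operator $F$ is $\varrho$ times a quarter turn on a plane and vanishes on its orthogonal complement. Thus $0\in\Omega$, and (C2) holds for all $k$ with $\mu=1/2$ and $L=\varrho$. Moreover $d_k=b_kFy_k$, and $\lambda_k=\beta_k=1/(1+\varrho^2b_k^2)$ when $d_k\ne0$. Put
$$\tau_k=\frac{\gamma b_k}{1+\varrho^2b_k^2}\in\Big[\frac45\gamma b_k,\ \gamma b_k\Big].$$

**Lemma 4.1.** *There is $\varepsilon_*>0$, depending only on $\gamma,\alpha,\underline\theta,\theta$, with the following property. In the setting (4.1), let $\|z_k\|=1$ and $m_k\in Mz_k$, and put*
$$\eta_k=\|z_{k+1}-z_k+h_k(\tau_kFz_k+m_k)\|,\qquad\varepsilon_k=\tau_k\|Fz_k\|+\|m_k\|.$$
*If $\sum_k(\eta_k+\varepsilon_k^2)\le\varepsilon_*$, then the run started at $x_0=x_1=z_1$ satisfies $\limsup\|x_k-z_k\|\le1/4$.*

*Proof.* Since $v_k-Sv_k\in M(Sv_k)$, monotonicity gives
$$\|Sv_k-z_k\|^2\le\|v_k-z_k\|^2-2\langle m_k,Sv_k-z_k\rangle.$$
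Combining this with (3.2) and (3.4), we obtain
$$E_{k+1}(z_k)\le E_k(z_k)-2h_k\big[\tau_k\langle Fz_k,y_k-z_k\rangle+\langle m_k,Sv_k-z_k\rangle\big].$$
This holds also when $d_k=0$, because then $Fy_k=0$ and $\langle Fz_k,y_k-z_k\rangle=0$.

By (3.3), both $y_k$ and $Sv_k$ lie within $5\delta_k$ of $X_{k+1}$. Hence $z'=z_k-h_k(\tau_kFz_k+m_k)$ satisfies
$$E_{k+1}(z')\le E_k(z_k)+10\delta_k\varepsilon_k+\varepsilon_k^2.$$
The function $E_{k+1}^{1/2}$ is $1$-Lipschitz, $\|z_{k+1}-z'\|=\eta_k$, and $E_1(z_1)=0$. Lemma 3.3 with $u=0$ gives $\sum\delta_k^2\le K_0$. By Lemma 2.3,
$$\|X_k-z_k\|\le\big(10\sqrt{K_0\varepsilon_*}+\varepsilon_*\big)^{1/2}+\varepsilon_*.$$
This is at most $1/4$ for small $\varepsilon_*$, and $X_k-x_k\to0$. □

**Example 4.1.** Suppose that $\sum b_k^2<\infty$. We adapt the classical rotation example (cf. [5]). Let $e,f$ be an orthonormal basis of $H=\mathbb R^2$, and take $g=\varrho f$ and $M=0$. Then $\Omega=\{0\}$. Put
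$$z_k=\cos\varphi_k\,e+\sin\varphi_k\,f,\qquad\varphi_1=0,\qquad\varphi_{k+1}=\varphi_k+h_k\tau_k\varrho.$$
We have $\eta_k+\varepsilon_k^2\le2\gamma^2\varrho^2b_k^2$. For small $\varrho$, Lemma 4.1 gives $\liminf\|x_k\|\ge3/4$, so $\{x_k\}$ does not converge to the solution.

**Example 4.2.** Suppose that $\sum b_k=\infty$ and $\inf_kk^{1/4}b_k=0$. We construct data (4.1) in a separable Hilbert space for which $\{x_k\}$ has no weak limit. The idea of prescribing a slow path near a sphere and then extending the operator goes back to Genel and Lindenstrauss [9]; see also [11].

Our path spends most of its time in $\ker F$, but visits $e$ infinitely often. To arrive at about time $n$, it travels with speed $\nu$. Its contribution to $\sum\varepsilon_k^2$ is about $n\nu^2$ on the way and $b_n^2/\nu$ on arrival. Both can be made small when $b_n^2\sqrt n$ is small.

*Step 1: the time intervals.* Fix $\varrho=1/(2b_1)$, which determines $\tau_k$, and let $\varepsilon\in(0,1)$. Below, $K$ denotes constants independent of $\varepsilon$, $j$ and $k$. We split the positive integers into consecutive intervals
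$$W_1,I_1,T_1,D_1,W_2,I_2,T_2,D_2,\dots,$$
used for waiting, arrival, turning and departure. Put $k_0=1$ and $k_j=1+\max D_j$.

Given $k_{j-1}$, choose a large integer $N_j\ge2^jk_{j-1}/\varepsilon$. Then choose $n_j>k_{j-1}$ with $b_{n_j}^2\sqrt{n_j}\le N_j^{-6}$. Define the four intervals as follows:

- $W_j=[k_{j-1},n_j)$;
- $|I_j|=N_j\lceil\sqrt{n_j}\rceil$;
- $T_j$ is the shortest interval following $I_j$ with $\sum_{T_j}b_k\ge N_j(1+|I_j|b_{n_j})$;
- $|D_j|=N_j|T_j|$.

Define positive numbers $\nu_j,g_j,\omega_j$ by
$$\nu_j\sum_{I_j}h_k=1,\qquad g_j\sum_{T_j}h_k\tau_k=\frac\pi2,\qquad\omega_j\sum_{D_j}h_k=1.$$
Then $\nu_j,g_j\le K/N_j$. By taking each $N_j$ large enough, we ensure that
$$g_1\le\varrho/2,\qquad g_{j+1}\le g_j/2,\qquad\nu_{j+1}\le\omega_j\qquad(j\ge1).$$

Since $\{b_k\}$ is nonincreasing and $b_{n_j}\le N_j^{-3}$, we have
$$\sum_{I_j}b_k^2\le2N_j^{-5},\qquad\sum_{T_j}b_k^2\le b_{n_j}\big[N_j(1+|I_j|b_{n_j})+b_{n_j}\big]\le4N_j^{-2},\qquad\sum_{D_j}b_k^2\le4N_j^{-1}.$$
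Together with the definitions, these bounds give
$$(n_j+|I_j|)\nu_j^2+g_j\sum_{I_j}b_k+|T_j|\omega_j+|D_j|\omega_j^2+\sum_{I_j\cup T_j\cup D_j}b_k^2\le\frac K{N_j}.\tag{4.2}$$

*Step 2: the path.* Fix a smooth even function $\psi$, supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$, with $\|\psi\|_{L^2}=1$. The curve $\xi(t)=\psi(\cdot-t)$ in $L^2(\mathbb R)$ has bounded first and second derivatives, and
$$\langle\xi(t),\xi(t')\rangle=G(t-t'),\qquad\langle\xi'(t),\xi(t')\rangle=G'(t-t'),\qquad G=\psi*\psi.$$
The function $G$ is even and nonnegative, and vanishes for $|t|\ge1$. It is nonincreasing on $[0,\infty)$, because $\psi$ is a mixture of indicator functions of centred intervals.

Let $H=\mathbb Re\oplus H_0\oplus H_1\oplus\cdots$, with each $H_j$ separable and infinite-dimensional. For $j\ge0$ put
$$\ell_j=1+\nu_{j+1}\sum_{W_{j+1}\cup I_{j+1}}h_k\ge2.$$
Let $\xi_j$ be the image of $\xi$ under a linear isometry $L^2(\mathbb R)\to\mathbb Re\oplus H_j$ such that $\xi_j(\ell_j)=e$. Then $f_j:=\xi_j(0)$ is a unit vector in $H_j$. Set $g=\sum_{j\ge0}g_jf_j$, with $g_0>0$ chosen so that $\|g\|=\varrho$.

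Define unit vectors $z_k$ and vectors $U_k$ by the following table.

| $k\in$ | $z_k$ | parameter starts at | parameter increment | $U_k$ |
|---|---|---|---|---|
| $W_j\cup I_j$ | $\xi_{j-1}(t_k)$ | $1$ | $h_k\nu_j$ | $\nu_j\xi_{j-1}'(t_k)$ |
| $T_j$ | $\cos\varphi_k\,e+\sin\varphi_k\,f_j$ | $0$ | $h_k\tau_kg_j$ | $\omega_j\sin\varphi_k\,\xi_j'(0)$ |
| $D_j$ | $\xi_j(t_k)$ | $0$ | $h_k\omega_j$ | $\omega_j\xi_j'(t_k)$ |

The last increments of the three stages lead to $e$, $f_j$ and $\xi_j(1)$, respectively. In each case this is the first point of the next stage.

The numbers $\langle z_k,e\rangle$ and $\langle z_k,f_i\rangle$ are nonnegative. The first vanishes outside the intervals $I_j\cup T_j$. The second vanishes outside $T_i\cup D_i$, where $T_0=D_0=\emptyset$.

*Step 3: the operator $M$.* Put $c_i=\gamma b_{n_{i+1}}g_i$. For $k\in W_j\cup I_j\cup T_j\cup D_j$, let $m_k=-U_k+m_k'+m_k''$, where
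$$m_k'=-\mathbf 1_{D_j}(k)\,\tau_k\langle z_k,g\rangle e,$$
$$m_k''=\mathbf 1_{I_j\cup T_j}(k)\,\tau_k\langle z_k,e\rangle\sum_{i<j}g_if_i+\mathbf 1_{T_j\cup D_j}(k)\,c_jf_j.$$
We check that each of the three terms of $m_k$, paired with $z_k$, defines a monotone set, also after the pair $(0,0)$ is added.

The vector $m_k'$ is normal at $z_k$ to the half-space $\{x:\langle x,e\rangle\ge0\}$. This half-space contains $0$ and the whole path, so the claim holds for $m_k'$.

For each $i$, the number $\langle m_k'',f_i\rangle$ lies in $[0,c_i]$, since $\tau_k\le\gamma b_{n_{i+1}}$ for $k\ge n_{i+1}$. It equals $c_i$ whenever $\langle z_k,f_i\rangle>0$. It is therefore a subgradient of $c_i|\cdot|$ at $\langle z_k,f_i\rangle$. Summing over $i$ gives the claim for $m_k''$.

For the remaining term, note that $\langle U_k,z_k\rangle=0$. It thus suffices to prove
$$P_{kl}:=\langle U_k,z_l\rangle+\langle U_l,z_k\rangle\ge0.$$
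Call $T_j\cup D_j\cup W_{j+1}\cup I_{j+1}$ the $j$-th group. In this group $z_k,U_k\in\mathbb Re\oplus H_j$ and $\langle U_k,e\rangle\ge0$. At its indices outside $T_j$ we have $U_k=\sigma_k\xi_j'(t_k)$, where the speed $\sigma_k$ is nonincreasing in $k$. There are four cases.

- If $k$ and $l$ lie in different groups, then $P_{kl}=\langle U_k,e\rangle\langle z_l,e\rangle+\langle U_l,e\rangle\langle z_k,e\rangle\ge0$.
- If $k,l\in T_j$, then $P_{kl}=0$, because $\xi_j'(0)$ is orthogonal to $e$ and $f_j$.
- If $k<l$ lie in the $j$-th group outside $T_j$, then $P_{kl}=(\sigma_k-\sigma_l)|G'(t_l-t_k)|\ge0$.
- If $k\in T_j$ and $l$ lies in the $j$-th group outside $T_j$, then
$$P_{kl}=(\omega_j-\sigma_l)\sin\varphi_k\,|G'(t_l)|+\cos\varphi_k\,\langle U_l,e\rangle\ge0.$$

Hence $\{(z_k,m_k):k\ge1\}\cup\{(0,0)\}$ is monotone. Let $M$ be a maximal monotone extension of this set.

*Step 4: the errors.* Direct substitution gives
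$$\tau_kFz_k+m_k=\begin{cases}-U_k,&k\in W_j,\\ -U_k-\tau_k\langle z_k,e\rangle\sum_{i\ge j}g_if_i,&k\in I_j,\\ \tau_kg_j(\sin\varphi_k\,e-\cos\varphi_k\,f_j)-\tau_k\cos\varphi_k\sum_{i>j}g_if_i-U_k+c_jf_j,&k\in T_j,\\ -U_k+c_jf_j,&k\in D_j.\end{cases}$$
In each line, $-h_k$ times the first term is the first-order Taylor term of $z_{k+1}-z_k$. Also $\|\sum_{i\ge j}g_if_i\|\le2g_j$ for $j\ge1$. Therefore
$$\eta_k+\varepsilon_k^2\le K\begin{cases}\nu_j^2,&k\in W_j,\\ \nu_j^2+b_k^2+g_jb_k,&k\in I_j,\\ b_k^2+\omega_j+c_j+g_{j+1},&k\in T_j,\\ b_k^2+\omega_j^2+c_j,&k\in D_j.\end{cases}$$
We have $c_j+g_{j+1}\le K/N_{j+1}$ and $|T_j|+|D_j|\le k_j$. By (4.2),
$$\sum_k(\eta_k+\varepsilon_k^2)\le K\sum_{j\ge1}\Big(\frac1{N_j}+\frac{k_j}{N_{j+1}}\Big)\le K\varepsilon.$$
For small $\varepsilon$, Lemma 4.1 applies. Since $z_k=e$ at the first index of each $T_j$, and $z_k\perp e$ on each $W_j$,
$$\limsup_k\langle x_k,e\rangle\ge\frac34,\qquad\liminf_k\langle x_k,e\rangle\le\frac14.$$
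Thus $\{x_k\}$ has no weak limit.

**Theorem 4.1.** *Let the parameters be prescribed and satisfy (C1), and let $\{b_k\}$ be nonincreasing with $b_k\to0$.*

(i) *If $\inf_kk^{1/4}b_k=0$, there is a problem (1.1) with $\Omega\ne\emptyset$ and a run of Algorithm 3.1 that does not converge weakly to a point of $\Omega$. One can take $C=H$, $F$ skew linear of rank two, and $S$ firmly nonexpansive. The run satisfies (C2) for all $k$ and is also a run of (1.2).*

(ii) *Suppose that $\sup_kk(1-b_{k+1}/b_k)<\infty$. Then Algorithm 3.1 converges weakly to a solution, from all starting points and for every solvable problem (1.1) with Lipschitz monotone $F$ in every real Hilbert space, if and only if*
$$\inf_kk^{1/4}b_k>0.$$

*Proof.* For (i), use Example 4.1 if $\sum b_k^2<\infty$. Otherwise $\sum b_k=\infty$, and Example 4.2 applies.

Necessity in (ii) follows from (i). For sufficiency, (C2) holds because $F$ is Lipschitz and $b_k\to0$. Moreover,
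$$0\le b_{k+1}^{-4}-b_k^{-4}=b_k^{-4}\big((b_k/b_{k+1})^4-1\big)=O(k)\,O(1/k).$$
Hence (C3) holds, and Theorem 3.1 applies. □

For $b_k=k^{-a}$ with $a>0$, the guarantee in (ii) holds exactly when $a\le1/4$. By Remark 3.2 and Example 4.1, its finite-dimensional version holds exactly when $a\le1/2$. Finally, the choice $b_k=k^{-1/p}$ shows that Theorem 3.1 becomes false if the exponent $4$ in (C3) is replaced by any $p\in(0,4)$.
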